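# On the Dense and Generic Validity of the Convex Formula for the Clarke Subdifferential of a Distance Function

Claude

*Autonomous unpublished manuscript*

Let $d_C$ be the distance function of a nonempty closed set $C$ in a real Banach space $X$, and put $C_x:=\{y: d_C(y)\le d_C(x)\}$. Burke, Ferris, and Qian showed that the formula

$$\partial d_C(x)=\{g\in N_{C_x}(x):\|g\|=1\},\qquad x\notin C,$$

carries over from convex to nonconvex sets if $d_C$ is regular at $x$ and $x$ has a nearest point in $C$. We determine what remains when both hypotheses are dropped. The formula holds on a dense subset of $X\setminus C$, for every $C$ and every equivalent norm, if and only if $X$ is reflexive and its density character $\operatorname{dens}X$ is less than the continuum. Every other Banach space has an equivalent norm and a set $C\ne X$ for which it fails throughout $X\setminus C$. If $X$ is separable and reflexive, it holds on a residual set. Along the way we show that, in any normed space, the Clarke derivative of $d_C$ at $x\notin C$ can be computed from $C_x$ alone outside at most $\operatorname{dens}X$ level sets of $d_C$.

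## 1. INTRODUCTION

Let $X\neq\{0\}$ be a real normed space and let $C\subset X$ be nonempty and closed. Put

$$d(x):=d_C(x):=\inf_{c\in C}\|x-c\|,\qquad P_C(x):=\{\bar x\in C:\|x-\bar x\|=d(x)\},$$

and $C_x:=\{y:d(y)\le d(x)\}$. Denote the unit sphere of $X^*$ by $\mathbb S$. The main theorem of Burke, Ferris, and Qian [7, Theorem 14] concerns a point $x\notin C$ at which $d$ is regular and $P_C(x)\ne\varnothing$. It states that, as in the convex case,

$$\partial d(x)=\mathbb S\cap N_{C_x}(x), \tag{1}$$

and that for every $\bar x\in P_C(x)$

$$\partial d(x)=\partial\|x-\bar x\|\cap N_{C_x}(x), \tag{2}$$

$$\partial d(x)\subset\partial\|x-\bar x\|\cap N_C(\bar x). \tag{3}$$

Both hypotheses are restrictive. Give $\mathbb R^2$ the $\ell_1$ norm and let $C$ be the hypograph of a 1-Lipschitz function $\varphi$ with $\partial\varphi\equiv[-1,1]$. Outside $C$ one has $d(y)=y_2-\varphi(y_1)$, which is regular on at most countably many lines. As for nearest points, the Lau–Konyagin theorem says that they exist densely for all closed sets of a Banach space exactly when the space is reflexive and its norm has the Kadec–Klee property [3, 13].

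We identify the Banach spaces in which (1) survives without either hypothesis. If $X$ is separable and reflexive, then (1)–(3) hold on a residual subset of $X\setminus C$, whatever the norm and the set (Theorem 9). In (2) one may then take for $\bar x$ any weak limit of a minimizing sequence. Our main result, Theorem 14, states that (1) holds densely, for all closed sets and all equivalent norms, if and only if $X$ is reflexive and $\operatorname{dens}X$ is less than the continuum $\mathfrak c$. Otherwise some equivalent norm and some $C\ne X$ make it fail everywhere outside $C$. The same theorem characterizes the spaces in which (1) always holds residually.

The proof splits (1) into two conditions. The first is that $\partial d(x)$ be determined by $C_x$. It holds outside at most $\operatorname{dens}X$ levels (Section 2), and this bound is sharp (Section 5). The second is that $\partial d(x)\subset\mathbb S$, and it is governed by reflexivity (Sections 3 and 4).

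Earlier work on points outside $C$ mostly changes the subdifferential or restricts the norm. The analogue of (1) for Fréchet subgradients and normals always holds; see Bounkhel and Thibault [6]. Mordukhovich and Nam [16] relate the limiting normals to $C_x$ to a right-sided subdifferential, which disregards the levels below $d(x)$. The Clarke subdifferential has been described for uniformly Gâteaux differentiable norms [4, 5, 19] and for smooth Kadec–Klee norms on reflexive spaces [5]. Closest to Theorem 9 are the generic results of Lau [13] and of Giles and Sciffer [10], with which it is compared in Section 3. The questions left in [7] about points $x\in C$ were treated by Borwein and Fabian [2] and are not considered here.

Our notation follows [7, 9]. The closed unit balls of $X$ and $X^*$ are $\mathbb B$ and $\mathbb B^0$. For $v\ne0$, we have $\partial\|v\|=\{g\in\mathbb S:g(v)=\|v\|\}$. For a Lipschitz function $f$,

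$$f^0(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}t$$

is the support function of the weak\* compact convex set $\partial f(x)$. The upper and lower limits of the same quotient with $y=x$ are $f^+(x;h)$ and $f^-(x;h)$. The function $f$ is *regular* at $x$ if $f^0(x;\cdot)=f^-(x;\cdot)$, and *pseudoregular* at $x$ if $f^0(x;\cdot)=f^+(x;\cdot)$.

For $x\in A$, the tangent cone is $T_A(x):=\{h:d_A^0(x;h)\le0\}$, and $N_A(x)$ is its polar. Replacing $y$ by a point of $A$ within $d_A(y)+t^2$ of it shows that

$$d_A^0(x;h)=\limsup_{y\to x,\ y\in A,\ t\downarrow0}t^{-1}d_A(y+th). \tag{4}$$

Our $C_x$ is the closure of the set $C+d(x)\mathbb B$ used in [7]; taking the closure does not affect these cones. We write $a_+:=\max(a,0)$ and $a_-:=\max(-a,0)$, and denote Lebesgue measure by $\operatorname{meas}$. Finally, $\operatorname{dens}X$ is the least cardinality of a dense subset of $X$.

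## 2. THE CASE OF A NORMED SPACE

Completeness is not needed in this section. We start from a well known fact.

**LEMMA 1.** *If $0<s<d(y)$, then the distance from $y$ to each of the sets $\{d=s\}$ and $\{d\le s\}$ is $d(y)-s$. In particular, $d_{C_x}=(d-d(x))_+$ for $x\notin C$, and $d$ maps every open ball in $X\setminus C$ onto a nondegenerate interval.*

*Proof.* Both distances are at least $d(y)-s$, since $d$ is 1-Lipschitz. For $c\in C$, the segment $[y,c]$ contains a point $y'$ with $d(y')=s$, and $\|y-y'\|\le\|y-c\|-s$. Take the infimum over $c$. ∎

The following quantity measures how fast a translation moves the part of $C_x$ near $x$ out of $C_x$, or into it.

**DEFINITION 2.** Let $x\notin C$ and $h\in X$. A real number $a$ is *admissible* for $h$ if there is $\delta>0$ such that

$$y+t(h+a_-\mathbb B)\subset C_x+ta_+\mathbb B\qquad\text{for all } y\in C_x\cap(x+\delta\mathbb B),\ 0<t<\delta. \tag{5}$$

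Let $\tau(x;h)$ be the infimum of the admissible numbers. We call $x$ *exact* if $d^0(x;\cdot)=\tau(x;\cdot)$.

**PROPOSITION 3.** *For $x\notin C$ and $h\in X$,*

$$\tau(x;h)\le d^0(x;h)\qquad\text{and}\qquad\tau(x;h)_+=d^0_{C_x}(x;h). \tag{6}$$

*If $x$ is exact, then $\partial d_{C_x}(x)=\operatorname{co}(\{0\}\cup\partial d(x))$, and $N_{C_x}(x)$ is the weak\* closed cone generated by $\partial d(x)$.*

*Proof.* Let $d^0(x;h)<b<a$. For $y\in C_x$ near $x$, small $t>0$, and $u\in\mathbb B$,

$$d(y+t(h+a_-u))\le d(x)+bt+a_-t<d(x)+a_+t.$$

By Lemma 1, $a$ is admissible. This proves the inequality in (6).

By (4), every admissible $a$ satisfies $d^0_{C_x}(x;h)\le a_+$. Also by (4), $d^0_{C_x}(x;h)\ge0$, and every larger number is admissible. This proves the equality in (6).

If $x$ is exact, then $d^0_{C_x}(x;\cdot)=d^0(x;\cdot)_+$, which is the support function of $\operatorname{co}(\{0\}\cup\partial d(x))$. In particular, $T_{C_x}(x)=\{h:d^0(x;h)\le0\}$, and the bipolar theorem gives the last assertion. ∎

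Put $\mu(x):=\inf_{u\in\mathbb B}d^0(x;u)$. This function is upper semicontinuous, $\mu\ge-1$, and

$$\partial d(x)\subset\mathbb S\iff\mu(x)=-1. \tag{7}$$

For the forward implication, separate the weak\* compact convex sets $\partial d(x)$ and $\lambda\mathbb B^0$, where $0<\lambda<1$. The converse is immediate.

**THEOREM 4.** *For $x\notin C$, the following are equivalent:*

(a) *formula (1) holds;*

(b) $\partial d(x)\subset\mathbb S\cap N_{C_x}(x)$;

(c) *$x$ is exact and $\partial d(x)\subset\mathbb S$.*

*Proof.* Clearly (a) implies (b). Assume (b), so that $d^0(x;\cdot)\le0$ on $T_{C_x}(x)$. Let $a$ be admissible for $h$. Given $\lambda\in(0,1)$, use (7) to choose $u\in\mathbb B$ with $d^0(x;u)<-\lambda$.

If $a<0$, then $h+au\in T_{C_x}(x)$ by (4) and (5). Therefore

$$d^0(x;h)\le d^0(x;h+au)+|a|\,d^0(x;u)\le\lambda a.$$

If $a\ge0$, then for $y\in C_x$ near $x$ and small $t>0$,

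$$d(y+th+t(a/\lambda)u)\le d(y+th)-at\le d(x).$$

Hence $h+(a/\lambda)u\in T_{C_x}(x)$, and so $d^0(x;h)\le a/\lambda$. Letting $\lambda\uparrow1$ gives $d^0(x;h)\le a$ in both cases. Together with (6), this proves (c).

Assume (c). The cone generated by a weak\* compact convex set not containing $0$ is weak\* closed. Thus $N_{C_x}(x)=\bigcup_{\lambda\ge0}\lambda\,\partial d(x)$ by Proposition 3. Intersecting with $\mathbb S$ gives (a). ∎

**COROLLARY 5.** *If $d$ is pseudoregular at $x\notin C$, then $\partial d(x)\subset N_{C_x}(x)$. If in addition $\bar x\in P_C(x)$, then (1), (2), and (3) hold.*

*Proof.* For $h\in T_{C_x}(x)$ we have

$$d(x+th)\le d(x)+d_{C_x}(x+th)=d(x)+o(t).$$

For $h\in T_C(\bar x)$ we have

$$d(x+th)\le\|x-\bar x\|+d(\bar x+th)=d(x)+o(t).$$

In either case $d^0(x;h)=d^+(x;h)\le0$. This gives the inclusions of $\partial d(x)$ in $N_{C_x}(x)$ and $N_C(\bar x)$.

Next, $d(x+t(\bar x-x))\le(1-t)d(x)$ for $0<t<1$, so $d^0(x;\bar x-x)\le-\|x-\bar x\|$. Hence $\partial d(x)\subset\partial\|x-\bar x\|\subset\mathbb S$. Theorem 4 yields (1), and (2) and (3) follow. ∎

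*Remark.* Corollary 5 contains the formulas of [7, Theorem 14], and the use of the direction $\bar x-x$ is taken from there. The proof in [7] relies on the inclusion $\partial d(x)\subset N_{C_x}(x)$, which is asserted for all $x$ in [7, Theorem 11]. That assertion is too strong. If $C$ is the complement of the open Euclidean unit ball and $x=0$, then $\partial d(x)=\mathbb B^0$, whereas $C_x=X$ (compare [16]). We do not use it. The next theorem shows that in a separable space it is correct outside countably many levels.

**THEOREM 6.** *There is a set $E\subset(0,\infty)$ of cardinality at most $\operatorname{dens}X$ such that every $x\notin C$ with $d(x)\notin E$ is exact.*

*Proof.* Let $Q$ be a dense subset of $X$ of cardinality $\operatorname{dens}X$. Fix $v\in Q$ and $b\in\mathbb Q$. For $k\in\mathbb N$ and $s>0$, put

$$A_k(s):=\{y:\ d(y)=s,\ \ d(y+tv)>s+bt\text{ for some }t\in(0,1/k)\}.$$

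Let $0<s<s'$, and let $y\in A_k(s')$ with corresponding $t$. By Lemma 1, there are points $y'$ with $d(y')=s$ and $\|y-y'\|$ arbitrarily close to $s'-s$. When it is close enough,

$$d(y'+tv)\ge d(y+tv)-\|y-y'\|>s+bt.$$

Therefore

$$\operatorname{dist}(y,A_k(s))=s'-s. \tag{8}$$

It follows that, for each $z\in Q$, the function

$$m_z(s):=s+\sup_k\operatorname{dist}(z,A_k(s))\in(0,+\infty]$$

is nondecreasing. Its one-sided limits differ at no more than countably many points. Let $E$ consist of these points, for all choices of $v$, $b$, and $z$.

Suppose that $r:=d(x)>0$ is not in $E$, and that $a$ is admissible for $h$ with constant $\delta$. Take $v\in Q$ and a rational $b<d^0(x;v)$. For every $k$ there are points $y$ arbitrarily near $x$ with $y\in A_k(d(y))$. So (8) gives $m_z(s)\le r+\|z-x\|$ for all $s<r$. Since $r\notin E$,

$$\lim_{s\downarrow r}m_z(s)\le r+\|z-x\|.$$

Put $\varepsilon:=\delta/4$. Choose $z\in Q$ with $\|z-x\|<\varepsilon$, and then $s\in(r,r+\varepsilon)$ with $m_z(s)<r+\varepsilon$. For this $s$, every set $A_k(s)$ meets $x+2\varepsilon\mathbb B$. Choose $k$ with $1/k<\delta$ and $a_-/k<s-r$. Let $y\in A_k(s)\cap(x+2\varepsilon\mathbb B)$, with corresponding $t$.

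For $0<\eta<\varepsilon$, Lemma 1 provides $e\in C_x$ with $s-r\le\|y-e\|<s-r+\eta$. Then $\|e-x\|<\delta$. By (5), the point

$$w:=e+th+ta_-\frac{y-e}{\|y-e\|}$$

satisfies $d(w)\le r+ta_+$. Moreover, $\|y+th-w\|=\|y-e\|-ta_-$. Hence $d(y+th)\le s+at+\eta$, and

$$s+bt<d(y+tv)\le s+at+\eta+t\|v-h\|.$$

Letting $\eta\downarrow0$ gives $b\le a+\|v-h\|$. Thus $d^0(x;v)\le a+\|v-h\|$ for all $v\in Q$. Letting $v\to h$ gives $d^0(x;h)\le a$. By (6), $x$ is exact. ∎

*Remark.* A monotonicity argument also produces the countably many exceptional radii for the volume of Euclidean parallel sets; see Stachó [18] and Rataj and Winter [17]. Theorem 6 concerns every point of a nonexceptional level. In contrast with [16], it also accounts for the subgradients that come from lower levels.

## 3. THE REFLEXIVE CASE

In this section $X$ is a reflexive Banach space, with no condition on its norm. For $x\notin C$, let $W_C(x)$ be the set of weak limits of sequences $c_n\in C$ with $\|x-c_n\|\to d(x)$. This set is nonempty and contains $P_C(x)$. Put

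$$\Delta(x):=\{(\bar x-x)/d(x):\bar x\in W_C(x)\}\subset\mathbb B.$$

Recall that $g$ is a Fréchet subgradient of $f$ at $y$ if $f(y+v)\ge f(y)+g(v)-o(\|v\|)$. For a Lipschitz function on an Asplund space, and so on a reflexive space, $\partial f(x)$ is the weak\* closed convex hull of the weak\* limits of Fréchet subgradients at points $y_n\to x$ [15, Theorem 3.57]. We combine this fact with the way Fréchet subgradients control minimizing sequences, an idea of Lau [13] and of Borwein and Fitzpatrick [3].

**LEMMA 7.** *Let $U\subset X\setminus C$ be open, let $\eta>0$, and suppose that $d^0(x_0;h)>a$ for some $x_0\in U$. Then there are a nonempty open set $V\subset U$ and $g\in\mathbb B^0$ such that*

$$g(h)>a\qquad\text{and}\qquad g(w)\le-1+\eta\quad\text{for all }x\in V,\ w\in\Delta(x). \tag{9}$$

*Proof.* By the result just quoted, $d$ has a Fréchet subgradient $g\in\mathbb B^0$ at some $y\in U$ with $g(h)>a$. Choose $\varepsilon\in(0,1)$ with $3\varepsilon\le\eta(d(y)-\varepsilon)$. Then choose $t\in(0,1)$ such that

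$$d(y+tv)\ge d(y)+tg(v)-t\varepsilon\qquad\text{whenever }\|v\|\le d(y)+1.$$

If $c\in C$ and $\|c-y\|\le d(y)+t\varepsilon$, then

$$d(y+t(c-y))\le(1-t)\|c-y\|\le(1-t)d(y)+t\varepsilon.$$

Comparing the two inequalities gives $g(c-y)\le-d(y)+2\varepsilon$.

Let $V:=\{x\in U:\|x-y\|<t\varepsilon/2\}$. A minimizing sequence for $x\in V$ eventually consists of such points $c$. Hence, for $\bar x\in W_C(x)$,

$$g(\bar x-x)\le-d(x)+3\varepsilon\le(-1+\eta)d(x).\qquad∎$$

**THEOREM 8.** *If $X$ is reflexive, then $\{x\notin C:\partial d(x)\subset\mathbb S\}$ is a dense $G_\delta$ subset of $X\setminus C$.*

*Proof.* By (7) and Baire's theorem, it suffices to show that each open set $\{x\notin C:\mu(x)<-1+4\varepsilon\}$, $\varepsilon>0$, is dense in $X\setminus C$. If one is not, then $\mu>-1+3\varepsilon$ on a nonempty open set $V_1\subset X\setminus C$.

We construct nonempty open sets $V_1\supset V_2\supset\cdots$. Given $V_n$, pick $x_n\in V_n$ and $w_n\in\Delta(x_n)$. Let $H_n\subset\mathbb B$ be a finite $\varepsilon$-net in $\operatorname{co}\{w_1,\dots,w_n\}$. Apply Lemma 7 successively to the elements of $H_n$, with $a=-1+3\varepsilon$ and $\eta=\varepsilon$. This gives $V_{n+1}\subset V_n$ and, for each $h\in H_n$, a functional $g\in\mathbb B^0$ such that $g(h)>-1+3\varepsilon$ and $g\le-1+\varepsilon$ on $\Delta(x)$ for all $x\in V_{n+1}$.

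Let $w$ be a weak cluster point of $(w_n)$. Each of these functionals satisfies $g(w)\le-1+\varepsilon$. Hence $\|h-w\|>2\varepsilon$ for all $h\in H_n$, and

$$\operatorname{dist}(w,\operatorname{co}\{w_1,\dots,w_n\})\ge\varepsilon\qquad\text{for all }n.$$

This contradicts Mazur's theorem. ∎

For separable spaces, Theorems 4, 6, and 8 already give (1) on a residual set. The other two formulas can be obtained as well.

**THEOREM 9.** *Let $X$ be a separable reflexive Banach space and let $C\subset X$ be nonempty and closed. For all $x$ in a residual subset of $X\setminus C$:*

(a) *formula (1) holds;*

(b) *$\|x-\bar x\|=d(x)$ and (2) holds for every $\bar x$ in the nonempty set $W_C(x)$;*

(c) *(3) holds for every $\bar x\in P_C(x)$.*

*Proof.* Let $Q\subset X$ be countable and dense. For $h\in Q$, $a\in\mathbb Q$, and $k\in\mathbb N$, let $O(h,a,k)$ be the union of all open sets $V\subset X\setminus C$ for which some $g\in\mathbb B^0$ satisfies (9) with $\eta=1/k$. Put also

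$$O'(h,a,k):=\{y\notin C:\ d(y+th)-d(y)>at\text{ for some }t\in(0,1/k)\}.$$

These sets are open, so the union of their boundaries is meager. Let $x\notin C$ lie outside this union.

Suppose that $d^0(x;h)>a$. Then $x$ is in the closure of $O(h,a,k)$ by Lemma 7, and in the closure of $O'(h,a,k)$ by the definition of $d^0$. Hence $x$ belongs to both sets for every $k$. It follows that $a\le d^+(x;h)$ and that $a\le-1+\|h-w\|$ for all $w\in\Delta(x)$. Consequently,

$$d^0(x;h)\le d^+(x;h)\qquad\text{and}\qquad d^0(x;h)\le-1+\|h-w\|\quad(w\in\Delta(x))$$

for $h\in Q$, and by continuity for all $h\in X$.

The first inequality says that $d$ is pseudoregular at $x$. So Corollary 5 gives (c) and the inclusion $\partial d(x)\subset N_{C_x}(x)$. The second, with $h=w$, gives

$$g(x-\bar x)\ge d(x)\ge\|x-\bar x\|\qquad\text{for all }g\in\partial d(x),\ \bar x\in W_C(x).$$

Thus $\|x-\bar x\|=d(x)$ and $\partial d(x)\subset\partial\|x-\bar x\|\subset\mathbb S$. Theorem 4 now gives (a) and (b). ∎

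*Remark.* Generic pseudoregularity on separable Banach spaces is due to Giles and Sciffer [10], and the sets $O'$ reproduce their result. For a Kadec–Klee norm, (1)–(3) therefore hold generically by [10], Lau's theorem [13], and Corollary 5. Theorem 9 also covers the remaining norms, for which $P_C(x)$ may be empty on an open set.

## 4. THE NONREFLEXIVE CASE

Without reflexivity, the conclusion of Theorem 8 can fail at every point. A segment in $\mathbb S$ is known to yield nonaffine solutions of the eikonal equation [8, Remark 2.1; 14, Example 3.1]. We iterate that construction along an infinite simplex in $\mathbb S$.

**THEOREM 10.** *Every nonreflexive Banach space $X$ has an equivalent norm and a nonempty closed set $C\ne X$ such that $0\in\partial d_C(x)$ for all $x\notin C$.*

*Proof.* By a theorem of James [12], there are bounded sequences $(x_m)$ in $X$ and $(g_n)$ in $X^*$ with

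$$g_n(x_m)=1\quad(n\le m),\qquad g_n(x_m)=0\quad(n>m).$$

A weak\* cluster point of $(g_n)$ vanishes at every $x_m$. After subtracting it, we may assume that $0$ is a weak\* cluster point. Let $|\cdot|$ be the original norm and let $M:=\sup_m|x_m|$. For the equivalent norm

$$\|x\|:=\max\{|x|/M,\ \sup_n|g_n(x)|\},$$

all $x_m$ and $g_n$ have norm one.

Choose $\rho_n\downarrow0$ so rapidly that the sets

$$F_n:=\bigcup_{j\in\mathbb Z,\ |j|\le n^2}[\,j/n-\rho_n,\ j/n+\rho_n]$$

satisfy $\sum_{m>n}\operatorname{meas}F_m\le\rho_n/n$. Put $\theta_n(s):=\operatorname{meas}(F_n\cap(-\infty,s])$, and define

$$f_1:=g_1,\qquad f_{n+1}:=f_n+\theta_n\circ(g_{n+1}-f_n).$$

The map $(\alpha,\beta)\mapsto\alpha+\theta_n(\beta-\alpha)$ is nondecreasing in each variable, and it increases by $t$ when both variables do. It is therefore 1-Lipschitz for the maximum norm. By induction, $f_n$ is 1-Lipschitz and

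$$f_n(y+tx_m)=f_n(y)+t\qquad(m\ge n,\ t\in\mathbb R). \tag{10}$$

The $f_n$ converge uniformly to a 1-Lipschitz function $f$, with $0\le f-f_{n+1}\le\rho_n/n$.

Let $C:=\{f\le0\}$. By (10), $C$ is neither empty nor all of $X$. If $f(y)>0$, then $d_C(y)\ge f(y)$. On the other hand, (10) shows that $y-(f(y)+\rho_n/n)x_{n+1}\in C$ for all $n$. Hence $d_C=f$ outside $C$.

Fix $x\notin C$ and a unit vector $h$. The numbers $(g_{n+1}-f_n)(x)$ are bounded, and $g_{n+1}-f_n$ decreases at unit rate in the direction $x_n$. So for large $n$ there is $y_n\in x+n^{-1}\mathbb B$ at which $g_{n+1}-f_n$ equals some $j/n$ with $|j|\le n^2$.

Put $t_n:=\rho_n/2$. On $y_n+t_n\mathbb B$, the values of $g_{n+1}-f_n$ stay within $\rho_n$ of $j/n$, where $\theta_n$ has slope one. Thus $f_{n+1}-g_{n+1}$ is constant on this ball, and

$$\frac{f(y_n+t_nh)-f(y_n)}{t_n}\ge g_{n+1}(h)-\frac2n.$$

Therefore $d_C^0(x;h)\ge\limsup_ng_n(h)\ge0$. Since $h$ was arbitrary, $0\in\partial d_C(x)$. ∎

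*Remark.* No renorming is needed in $c_0$, where one takes $x_m=e_1+\dots+e_m$ and $g_n(x)=x(n)$. Nor is it needed in $\ell_1$, where one takes $x_m=e_m$ and $g_n(x)=\sum_{i\ge n}x(i)$.

## 5. THE NONSEPARABLE CASE

We now show that exactness can fail on the whole of many prescribed levels. The building block is a planar configuration in which moving one point changes the distance just below a level $\gamma$, but not at or above it. In this section $|\cdot|$ is the Euclidean norm.

**LEMMA 11.** *Let $A\subset\mathbb R^2$ be finite and nonempty, let $z\notin A$, and let $\gamma,\eta>0$. There are $c\in A$, points $c_0,c_1,c_2,z'$, a unit vector $v$, and $\alpha>0$ such that the sets $A[a]:=A\cup\{c_0+av,c_1,c_2\}$, $0\le a\le\alpha$, satisfy:*

(i) *the three added points lie within $\eta$ of $c$, and $|z'-z|\le|d_A(z)-\gamma|+\eta$;*

(ii) $d_{A[a]}(z')=d_{A[0]}(z')+a$;

(iii) *the function $\max(d_{A[a]},\gamma)$ does not depend on $a$.*

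*Proof.* Let $c\in A$ be nearest to $z$. For small $\omega>0$, put $R:=\min(d_A(z),\gamma)-\omega$. Choose Cartesian coordinates in which $c=(0,-\omega)$ and $z=(0,d_A(z)-\omega)$. With $\zeta:=R-\sqrt{R^2-\omega^2}\le\omega^2/R$, put

$$c_0:=(0,0),\qquad c_{1,2}:=(\pm\omega,\zeta),\qquad v:=(0,-1),\qquad z':=(0,R-\omega).$$

Then (i) holds if $\omega$ and $\alpha$ are small.

The points $c_0,c_1,c_2$ lie on the circle of radius $R$ about $(0,R)$, and $z'$ is an interior point of the radius ending at $c_0$. Also $d_A(z')=R$, because $z'\in[c,z]$. So $c_0$ is the unique nearest point to $z'$ in $A[0]$. This gives (ii) for small $\alpha$.

Let $T_a$ be the set of points at least as close to $c_0+av$ as to each of $c,c_1,c_2$. Then

$$T_0=\{\xi:\ \xi_2\ge-\omega/2,\ \ \omega|\xi_1|\le\zeta(R-\xi_2)\}.$$

This triangle has one vertex at distance $R<\gamma$ from $c_1$, and two at distance $O(\omega)$. For small $\omega$, it therefore lies in the open disc of radius $\gamma$ about $c_1$. By continuity of the vertices, so does $T_a$ for small $a$.

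Put $A':=A\cup\{c_1,c_2\}$. On $T_a$ we have $d_{A[a]}\le d_{A'}<\gamma$, and outside $T_a$ we have $d_{A[a]}=d_{A'}$. This proves (iii). ∎

**THEOREM 12.** *Let $\Gamma\subset(0,\infty)$ be infinite. Let $X=\mathbb R^2\oplus Y$, where the Banach space $Y$ has a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ with $\sup_\gamma\|e_\gamma\|\,\|e_\gamma^*\|<\infty$. Then $X$ has an equivalent norm and a nonempty closed set $C\neq X$ such that no point $x$ with $d_C(x)\in\Gamma$ is exact.*

*Proof.* Normalize the $e_\gamma$, and replace the norm of $Y$ by $\max\{\|p\|,\sup_\gamma|e_\gamma^*(p)|\}$. Then $\|e_\gamma\|=\|e_\gamma^*\|=1$, and $\|e_\beta-e_\gamma\|\ge1$ for $\beta\ne\gamma$. Give $X$ the norm $\|(z,p)\|:=|z|+\|p\|$.

We construct nonempty finite sets $A_n(p)\subset\mathbb R^2$, $p\in Y$, and dense open sets $O_1\supset O_2\supset\cdots$ in $Y$. The map $A_n$ will be locally constant on $O_n$, and $f_n(z,p):=d_{A_n(p)}(z)$ will satisfy

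$$p\mapsto f_n(z,p)\ \text{ is 1-Lipschitz}, \tag{11}$$

$$t\mapsto\max(f_n(z,p+te_\beta),\beta)\ \text{ is }\tfrac14\text{-Lipschitz for each }\beta\in\Gamma. \tag{12}$$

Start with $A_1(p):=\{0\}$ and $O_1:=Y$, and suppose that $A_n$ and $O_n$ are given.

*Choice of balls.* Take a maximal $1/n$-separated subset of $Y$. For each of its points $\pi$, choose a closed ball $B_\pi\subset O_n$ on which $A_n$ is constant and all of whose points are within $1/(3n)$ of $\pi$. If $B_\pi$ has center $q_\pi$ and radius $4\rho$, it contains the closed balls of radius $\rho$ centered at $q_\pi+3\rho e_\beta$, $\beta\in\Gamma$. Label these smaller balls bijectively by the pairs $(\gamma,z)\in\Gamma\times\mathbb Q^2$. The labeled balls, taken over all $\pi$, form a discrete family. Outside them, put $A_{n+1}:=A_n$.

*Modification in a ball.* Consider a ball with label $(\gamma,z)$, center $q$, and radius $\rho$. Let $A$ be the value of $A_n$ on it. If $z\in A$, make no change. Otherwise apply Lemma 11 with $\eta:=\min(\rho/16,2^{-n})$. Choose compact nowhere dense sets

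$$K\subset(0,\min(\alpha,\rho/8)),\qquad K'\subset(\rho/2,\rho),$$

with $\operatorname{meas}K>0$ and $\operatorname{meas}K'\ge\rho/4$. For $p$ in the ball, define

$$\nu(p):=\max\{|e_\gamma^*(p-q)|,\ \tfrac14\|p-q\|\},$$

$$a(p):=\operatorname{meas}\big(K\cap[\nu(p),\infty)\big),\qquad\lambda(p):=\frac{\operatorname{meas}\big(K'\cap[\|p-q\|,\infty)\big)}{\operatorname{meas}K'},$$

$$A_{n+1}(p):=A\cup\big\{c+\lambda(p)(b-c):\ b\in\{c_0+a(p)v,\ c_1,\ c_2\}\big\}.$$

Where $\|p-q\|\ge\rho/2$, we have $a(p)=0$. There the added points are Lipschitz in $p$ with constant $4\eta/\rho\le1/4$, and they equal $c$ near the boundary of the ball.

Where $\|p-q\|\le\rho/2$, we have $A_{n+1}(p)=A[a(p)]$. The function $a$ is 1-Lipschitz, and it is $\frac14$-Lipschitz along $e_\beta$ for $\beta\ne\gamma$. For $\beta=\gamma$, the function in (12) is constant in this region by (iii).

A segment meets only finitely many labeled balls, so (11) and (12) hold for $f_{n+1}$. To obtain $O_{n+1}$, remove from $O_n$ the sets $\{p:\nu(p)\in K\}$ and $\{p:\|p-q\|\in K'\}$ of all modified balls. Their union is closed and nowhere dense, and $A_{n+1}$ is locally constant on what remains. This completes the induction.

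*The limit.* Since $0\le f_n-f_{n+1}\le2^{-n}$, the $f_n$ converge uniformly to a 1-Lipschitz function $f\ge0$ on $X$. It satisfies (12) and $f(z,p)\ge|z|-1$. Let $C:=\{f=0\}$. Then $f\le d_C$. Since $A_n(p)\times\{p\}\subset C$, we also have $d_C\le f_n$ for all $n$. Thus $d_C=f$.

Let $x=(z,p)$ with $\gamma:=f(x)\in\Gamma$, and put $h:=(0,e_\gamma)$. By Lemma 1, $d_{C_x}=\max(f,\gamma)-\gamma$. So (6) and (12) give

$$\tau(x;h)\le d^0_{C_x}(x;h)\le\tfrac14.$$

To estimate $d_C^0(x;h)$, take $z_n\in\mathbb Q^2$ with $z_n\to z$. At stage $n$, choose $\pi$ within $1/n$ of $p$, and consider the ball in $B_\pi$ labeled $(\gamma,z_n)$. As $n\to\infty$, its center $q$ tends to $p$, its radius tends to $0$, and $d_A(z_n)=f_n(z_n,q)\to\gamma$. Hence this ball is modified for large $n$, and its point $z'$ tends to $z$ by (i).

By the Lebesgue density theorem, there are $\sigma<\sigma'$ in $K$ with $\operatorname{meas}(K\cap[\sigma,\sigma'])\ge\frac34t$, where $t:=\sigma'-\sigma$. Put $p':=q-\sigma'e_\gamma$. Then $\nu(p')=\sigma'$ and $\nu(p'+te_\gamma)=\sigma$. Neither point lies in $O_{n+1}$, so no later stage changes the sets attached to them. By (ii),

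$$f(z',p'+te_\gamma)-f(z',p')=\operatorname{meas}(K\cap[\sigma,\sigma'])\ge\tfrac34t.$$

Letting $n\to\infty$ gives $d_C^0(x;h)\ge\frac34$. Thus $x$ is not exact. ∎

Taking $Y=\ell_2(\Gamma)$ shows that the bound in Theorem 6 is attained for every infinite cardinal up to $\mathfrak c$. To combine our results, we need a standard category argument.

**LEMMA 13.** *Let $X$ be a Banach space.*

(a) *If $E\subset\mathbb R$ is meager, then so is $\{x\notin C:d(x)\in E\}$.*

(b) *If $G$ is residual in $X\setminus C$ and $U\subset X\setminus C$ is nonempty and open, then $d(G\cap U)$ contains a residual subset of a nonempty open interval in $(0,\infty)$.*

*Proof.* For an open ball $B\subset X\setminus C$, let $I(B)$ be the interior of $d(B)$. It is nonempty by Lemma 1. So the preimage in $X\setminus C$ of a closed nowhere dense set contains no ball, which proves (a).

For (b), let $G\supset\bigcap_nG_n$, with each $G_n$ open and dense in $X\setminus C$. Given $B$ and $n$, consider the open balls $B'$ of radius less than $1/n$ whose closures lie in $B\cap G_n$. Every nonempty open subset of $I(B)$ contains $I(B')$ for some such $B'$. Hence, for a maximal family of these balls with pairwise disjoint intervals $I(B')$, the union of the intervals is dense in $I(B)$.

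Apply this to a ball $B_0\subset U$ with $n=1$, then to each resulting ball with $n=2$, and so on. The union $I_n$ of the intervals of the $n$th generation is open and dense in $I(B_0)$. If $s\in\bigcap_nI_n$, disjointness yields nested balls $B_n$, one from each generation, with $s\in I(B_n)$. Their common point $x$ lies in $G\cap U$ and satisfies $d(x)=s$. ∎

**THEOREM 14.** *For a real Banach space $X$, the following are equivalent:*

(a) *$X$ is reflexive and $\operatorname{dens}X<\mathfrak c$;*

(b) *for every equivalent norm and every nonempty closed set $C$, formula (1) holds on a dense subset of $X\setminus C$;*

(c) *for every equivalent norm and every nonempty closed set $C\ne X$, formula (1) holds at some point of $X\setminus C$.*

*Moreover, (b) holds with "residual" in place of "dense" if and only if $X$ is reflexive and every subset of $\mathbb R$ of cardinality at most $\operatorname{dens}X$ is meager.*

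*Proof.* Let $X$ be reflexive, and fix an equivalent norm and a set $C$. Let $G$ be the dense $G_\delta$ set of Theorem 8, and let $E$ be the set of Theorem 6. By Theorem 4, formula (1) holds at each $x\in G$ with $d(x)\notin E$.

By Lemma 13(b), $d(G\cap U)$ has cardinality $\mathfrak c$ for every nonempty open $U\subset X\setminus C$. If $\operatorname{dens}X<\mathfrak c$, this set is not contained in $E$. Thus (a) implies (b). If $E$ is meager, Lemma 13(a) shows that (1) holds on a residual set. This proves sufficiency in the last assertion.

Clearly (b) implies (c). By Theorem 10, (c) implies that $X$ is reflexive. It remains to show that the two cardinality conditions are necessary, and for this we may assume that $X$ is reflexive and nonseparable.

Write $X=\mathbb R^2\oplus Y$. Every reflexive space has a biorthogonal system whose vectors span a dense subspace [1; 11, Chapters 5 and 6]. Such a system in $Y$ has at least $\operatorname{dens}X$ members. Given $\Gamma_0\subset\mathbb R$ of cardinality at most $\operatorname{dens}X$, index part of the system by $\Gamma_0$. Then $\Gamma_0$ is the union of the sets

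$$\Gamma_m:=\{\gamma\in\Gamma_0:\|e_\gamma\|\,\|e_\gamma^*\|\le m\},\qquad m=1,2,\dots.$$

If $\operatorname{dens}X\ge\mathfrak c$, take $\Gamma_0=\mathbb R$. Since $\mathfrak c$ has uncountable cofinality, some $\Gamma_m$ has cardinality $\mathfrak c$. After reindexing, Theorem 12 applies with $\Gamma=(0,\infty)$. By Theorem 4, formula (1) then fails at every point outside the resulting set $C$. Thus (c) implies (a).

Finally, suppose that $\Gamma_0$ can be chosen nonmeager. Then some $\Gamma_m$ is nonmeager. The set $\Gamma:=(\Gamma_m+\mathbb Q)\cap(0,\infty)$ has the cardinality of $\Gamma_m$ and is nonmeager in every open subinterval of $(0,\infty)$. Reindex, and let $C$ be given by Theorem 12. By Lemma 13(b), every residual subset of $X\setminus C$ contains a point $x$ with $d_C(x)\in\Gamma$. Formula (1) fails there by Theorem 4. ∎

## 6. CONCLUDING REMARKS

The two hypotheses of [7] play separate roles. Regularity supplies the inclusion $\partial d(x)\subset N_{C_x}(x)$, which in a separable space is automatic outside countably many levels. A nearest point then supplies $\partial d(x)\subset\mathbb S$, which in a reflexive space is automatic outside a meager set. Theorems 10 and 12 show that each inclusion can fail everywhere outside $C$, the second in a nonreflexive space and the first in a sufficiently large reflexive one. For the latter claim, note that by Theorems 4 and 8 the first inclusion fails in Theorem 12 at least on a residual set; what we have proved to fail at every point there is formula (1).

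Theorem 14 concerns all equivalent norms at once. We have not characterized the individual norms for which (1) always holds densely. Also, (2) and (3) have been obtained generically only in separable reflexive spaces.

In finite dimensions one might hope to replace "residual" in Theorem 9 by "almost everywhere." This is not possible, even in dimension three.

**EXAMPLE 15.** Give $\mathbb R^3$ the norm $\max\{(y_1^2+y_2^2)^{1/2},|y_3|\}$. Let $K\subset[0,1]$ be a Cantor set of positive measure, with bounded gaps $(a_n-\ell_n,a_n+\ell_n)$. Choose $b_n$ so that every point of $K\times\mathbb R$ is a cluster point of the sequence $(a_n,b_n)$. Put

$$\delta_n:=\ell_n^2/5,\qquad c_n:=(\delta_n,a_n,b_n),\qquad C:=\{y:y_1\le0\}\cup\{c_n:n\in\mathbb N\}.$$

The set $C$ is closed, since $\delta_n\to0$.

Let $1<y_1<2$. If $y_2$ is outside the $n$th gap, then $\|y-c_n\|^2\ge(y_1-\delta_n)^2+\ell_n^2>y_1^2$. So if $y_2$ is inside the $n$th gap, then $d(y)=\min(y_1,\|y-c_n\|)$. Consequently, for $1<s<2$, we have $d(y)=\pm(y_3-b_n)$ near the point

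$$\big(s,\ a_n,\ b_n\pm(s-\delta_n/2)\big).$$

For either sign, these points accumulate at every $x\in(1,2)\times K\times\mathbb R$. Hence $\partial d(x)$ contains $(0,0,\pm1)$, and therefore $0$. Thus (1) fails on a set of positive measure.
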